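# A SHARP LOWER BOUND FOR SMOOTHING LARGE SPARSE CONTINGENCY TABLES TOWARD LOCAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

A table of fixed dimension $d\ge2$ has $K$ cells and $N=O(K)$ observations. Its probabilities lie within constant factors of $1/K$, and only its highest-order interaction is assumed smooth. Let $m$ be the number of entries in its largest $(d-1)$-way margin. When $N/(m\log m)\to\infty$, we determine the smallest maximal relative error that an estimator can guarantee near any such table, including the leading constant. Simonoff's penalized likelihood estimator attains this bound with an explicit penalty weight. With fewer observations no estimator is uniformly consistent. The constant is evaluated for tables that discretize a positive continuous density.

*AMS subject classifications.* Primary 62G05; secondary 62C20, 62H17.

*Key words and phrases.* Sparse asymptotics, cross-product ratios, maximum penalized likelihood, exact minimax constant.

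**1. Introduction.** A table with about as many cells as observations can be estimated well only by pooling information across cells. Simonoff (1983) does this with a roughness penalty, and calls an estimate consistent if its largest relative error tends to zero in probability. In two or more dimensions he penalizes the local log cross-product ratios, because smoothness makes them small, and he leaves consistency unproved. We ask how accurate any estimator can be when these ratios are small.

The answer is as follows. A *line* is a set of cells obtained by varying one coordinate. Give each line an independent centered normal variable whose variance is the reciprocal of the line's expected count. At each cell add the variables of the $d$ lines through it, and let $\rho$ be the expected largest absolute sum. Under the conditions in the abstract, no estimator can guarantee error $(1-\varepsilon)\rho$ near the given table, even if it is told the highest-order interaction. Simonoff's estimator, suitably weighted, has error $(1+o_p(1))\rho$ without being told. For the uniform table with $d$ sides of length $k$,

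$$\rho\sim d\,(2k^{d-1}\log k/N)^{1/2}.$$

Related work is of three kinds. The first concerns smoothing under the sparse asymptotics of Fienberg and Holland (1973). Dong and Simonoff (1995) and Aerts, Augustyns and Janssen (1997) study kernel and local polynomial estimators. They assume that the whole table is smooth, which permits faster rates. A condition on cross-product ratios allows rough margins.

The second concerns likelihood estimation with many unpenalized parameters, as in Haberman (1977). Simons and Yao (1999) and Chatterjee, Diaconis and Sly (2011) bound the maximal error in paired comparison and random graph models, which resemble a two-way table without interaction. Czarnowske and Stammann (2025) treat three-way arrays with effects for pairs of indices. Here the interaction is an unknown function, $d$ is arbitrary, and the object is the exact constant.

The third concerns exact constants in the supremum norm, such as that of Korostelev and Nussbaum (1999) for Hölder densities. Such lower bounds use perturbations with disjoint supports. Our constant depends on how the lines cross, so all lines are perturbed together. The resulting maximum is of the type studied by Bolthausen and Kistler (2006) in their nonhierarchical random energy model.

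Section 2 proves the lower bound and its attainment. Section 3 derives the minimax error and evaluates the constant. Section 4 gives two examples concerning the smoothness assumptions. The second shows that the rate stated in Simonoff's one-dimensional theorem fails without a further condition.

**2. Probability estimation.**

2.1 *The model.* Fix $d\ge2$. The table has sides $2\le K_1\le\dots\le K_d$ and $K=\prod K_j$ cells, and its counts $n_i$ are multinomial $(N,\pi)$. There are $m_j=K/K_j$ lines in direction $j$, and $m=m_1$. Write $\ell_j(i)$ for the line in direction $j$ through cell $i$. The totals on a line $\ell$ are $n_\ell$ and $\pi_\ell$, and

$$\mu_\ell=N\pi_\ell,\qquad z_\ell=n_\ell/\mu_\ell-1.$$

Let $\Delta_j$ be the forward difference in coordinate $j$. Simonoff's maximum posterior estimator (MPE) $\hat p$ maximizes

$$\sum_i n_i\log p_i-\beta\sum_i(\Delta_1\cdots\Delta_d\log p)_i^2\tag{2.1}$$

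over positive probability vectors. Put $D=K\Delta_1\cdots\Delta_d$. For all arrays we use $\langle f,g\rangle=K^{-1}\sum f_ig_i$ and $\|f\|_q=(K^{-1}\sum|f_i|^q)^{1/q}$, with $\|f\|_\infty=\max|f_i|$. For $M>1$ and $L\ge0$, let $\Pi=\Pi(M,L,r)$ consist of the tables satisfying

$$M^{-1}\le K\pi_i\le M\quad\text{for all }i,\tag{2.2}$$

$$\|D\log\pi\|_r\le L.\tag{2.3}$$

Simonoff's local independence condition (4.3) is the case $d=2$, $r=\infty$.

The error of a positive estimate $\tilde p$ is $\mathcal E(\tilde p,\pi)=\|\log(\tilde p/\pi)\|_\infty$. It is asymptotically equivalent to $\max_i|\tilde p_i/\pi_i-1|$ when either tends to zero.

Throughout Sections 2 and 3 we assume $N\le\gamma K$ for a constant $\gamma$. Positive constants $c,C$ depend only on $d,M,L,r,\gamma$. Set

$$\delta=(m\log K/N)^{1/2}.$$

Since $K^{1/2}\le m\le K$, we have $\delta\to0$ if and only if $N/(m\log m)\to\infty$. Under (2.2),

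$$\log K/\mu_\ell\le M\delta^2,\qquad \log K/K_1\le\gamma\delta^2.\tag{2.4}$$

In particular $\delta\to0$ forces $K_1\to\infty$.

For a vector $a$ indexed by the lines, define

$$(Xa)_i=\sum_{j=1}^d a_{\ell_j(i)},\qquad \pi_i^a=\pi_i\exp\{(Xa)_i-\psi(a)\},$$

where $\psi(a)$ normalizes the total to one. As $DX=0$, the tables $\pi^a$ and $\pi$ have the same highest-order interaction. Let the $G_\ell$ be independent $N(0,1/\mu_\ell)$ variables, independent of the data, and put

$$\rho=\rho(\pi)=E\|XG\|_\infty.$$

Under (2.2),

$$c\delta\le\rho\le C\delta,\qquad E\big|\,\|XG\|_\infty-\rho\,\big|\le C\delta(\log K)^{-1/2}.\tag{2.5}$$

The upper bound on $\rho$ is the usual bound for a normal maximum. For the lower bound, Jensen's inequality lets us discard all but the $m$ independent variables in direction 1. The last bound is the Gaussian Poincaré inequality, since $\operatorname{Var}(XG)_i\le Cm/N$.

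2.2 *Sparse asymptotics.*

**THEOREM 2.1.** *Let $\pi$ satisfy (2.2), let $\delta\le\eta\le\delta^{2/3}$, and let $0<\varepsilon<1$. For every estimator $\tilde p$, which may depend on $\pi$, there is an $a$ with $\|a\|_\infty\le\eta$ such that*

$$P_{\pi^a}\{\mathcal E(\tilde p,\pi^a)\le(1-\varepsilon)\rho(\pi)\}\le \frac C\varepsilon\left\{\frac\delta\eta+(\log K)^{-1/2}\right\}.$$

**THEOREM 2.2.** *Let $2<r\le\infty$ and $\delta\to0$. There is a $\kappa=\kappa(d,M,r)>0$ with the following property. If $\beta$ is nonrandom and*

$$\delta^4\log^{4d}(1/\delta)\le\beta/(NK)\le\delta^{4-\kappa},\tag{2.6}$$

*then, uniformly over $\pi\in\Pi$, the MPE exists with probability tending to one, and*

$$\|\log(\hat p/\pi)-Xz\|_\infty=o_p(\delta),\qquad \mathcal E(\hat p,\pi)/\rho(\pi)\to_p1.$$

The left endpoint of (2.6) depends only on $N$ and the shape of the table.

Six lemmas precede the proofs. The first three are probabilistic, and the last three concern the likelihood equations. We also use Bernstein's maximal inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2). If $Y_1,\dots,Y_N$ are iid, and $g$ ranges over at most $dK$ functions with $|g|\le b$ and $Eg(Y_1)^2\le v$, then

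$$E\max_g\Big|N^{-1}\sum_t\{g(Y_t)-Eg(Y_t)\}\Big|\le C\{\delta(v/m)^{1/2}+\delta^2b/m\}.\tag{2.7}$$

The first lemma is an instance of the generator form of Stein's method (Barbour, 1990). Ley, Reinert and Swan (2017) use Stein's method to compare posterior distributions.

**LEMMA 2.3.** *Let $h$ be a compactly supported $C^1$ density for $a$, and suppose $|F(a)-F(a')|\le\|a-a'\|_\infty$. For any fixed vector $y$,*

$$|E_hF(a)-EF(y+G)|\le E_h\max_\ell|a_\ell-y_\ell+\mu_\ell^{-1}\partial_\ell\log h(a)|.$$

PROOF. By translation and mollification, assume that $y=0$ and that $F$ is smooth with bounded derivatives. Put $F_t(a)=EF(e^{-t}a+(1-e^{-2t})^{1/2}G)$. Then

$$\partial_tF_t=\sum_\ell(\mu_\ell^{-1}\partial_\ell^2-a_\ell\partial_\ell)F_t,\qquad\sum_\ell|\partial_\ell F_t|\le e^{-t}.$$

Integration by parts gives

$$\frac d{dt}E_hF_t=-E_h\sum_\ell(a_\ell+\mu_\ell^{-1}\partial_\ell\log h)\,\partial_\ell F_t.$$

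Now integrate over $0<t<\infty$. □

**LEMMA 2.4.** *Assume (2.2) and $\delta\le\eta\le\delta^{2/3}$, and put $J=\lceil\log K\rceil$. Let the $a_\ell$ be iid with density proportional to $(1-x^2/\eta^2)_+^{2J}$. Given $a$, let $n$ be multinomial $(N,\pi^a)$. Keep the definitions $\mu_\ell=N\pi_\ell$ and $z_\ell=n_\ell/\mu_\ell-1$, and put $R_\ell=\pi_\ell^a/\pi_\ell-1-a_\ell$. Then*

$$E(\|R\|_\infty+|\psi(a)|)\le C\eta^2\le C\delta^2/\eta.\tag{2.8}$$

*If $F(\cdot,n)$ satisfies the Lipschitz condition of Lemma 2.3 for every $n$, then*

$$|EF(a,n)-EF(z+G,n)|\le C\delta^2/\eta.\tag{2.9}$$

PROOF. Taylor expansion gives $\psi(a)=\sum_\ell\pi_\ell a_\ell+O(\eta^2)$. For a line $\ell$ in direction $j$ it gives

$$R_\ell=\sum_{k\ne j}\sum_{i\in\ell}\frac{\pi_i}{\pi_\ell}a_{\ell_k(i)}-\sum_{\ell'}\pi_{\ell'}a_{\ell'}+O(\eta^2).$$

The lines in the double sum are distinct. Each of the two terms is therefore a linear combination of independent centered variables bounded by $\eta$, and its squared coefficients sum to at most $C/K_1$. By Hoeffding's maximal inequality and (2.4), their expected maximum is at most $C\eta\delta\le C\eta^2$. This proves (2.8).

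The logarithmic derivative $s$ of the prior density satisfies $|s(x)|\le(4J/\eta)(1-x^2/\eta^2)^{-1}$. Also

$$E(1-a_\ell^2/\eta^2)^{-J}=\frac{\int_{-1}^1(1-x^2)^J\,dx}{\int_{-1}^1(1-x^2)^{2J}\,dx}\le2(4/3)^{2J}.$$

There are at most $dK$ lines, so

$$E\max_\ell|s(a_\ell)|\le\{dK\,E|s(a_\ell)|^J\}^{1/J}\le C\eta^{-1}\log K.$$

The posterior density $h$ has $\partial_\ell\log h=s(a_\ell)+n_\ell-N\pi^a_\ell$. Consequently

$$a_\ell-z_\ell+\mu_\ell^{-1}\partial_\ell\log h=s(a_\ell)/\mu_\ell-R_\ell,$$

an expression free of the counts. Apply Lemma 2.3 given $n$, with $y=z$, and average over $n$. Then (2.4) and (2.8) give (2.9). □

The same calculation yields a normal approximation at the fixed table $\pi$.

**LEMMA 2.5.** *If (2.2) holds, $\delta\le1$, and $n$ is multinomial $(N,\pi)$, then*

$$E\big|\,\|Xz\|_\infty-\rho\,\big|\le C\delta\{\delta^{1/3}+(\log K)^{-1/2}\}.$$

PROOF. Take $\eta=\delta^{2/3}$, and denote the variables of Lemma 2.4 by $a,n',z'$. Apply (2.9) to $d^{-1}\big|\,\|X(z'-a)\|_\infty-\rho\,\big|$. With (2.5), this proves the assertion with $z'-a$ in place of $z$.

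Given $a$, generate both samples from iid pairs $(Y_t,Y_t')$ having marginal laws $\pi,\pi^a$ and $P(Y_t=Y_t'=i)=\min(\pi_i,\pi_i^a)$. The quantity $z'_\ell-a_\ell-z_\ell-R_\ell$ is the centered sample mean of

$$g=\{1_\ell(Y')-1_\ell(Y)\}/\pi_\ell.$$

Here $|g|\le Cm$ and $Eg^2\le\pi_\ell^{-2}\sum_{i\in\ell}|\pi_i^a-\pi_i|\le C\eta m$. By (2.7) and (2.8), $E\|z'-a-z\|_\infty\le C\delta^{4/3}$. □

Let $E_j$ denote unweighted averaging along lines in direction $j$. Put $Q=\prod_j(I-E_j)$ and $w=K\pi$. Then $QX=0$, $E_jQ=0$ and $E_jD^T=0$.

**LEMMA 2.6.** *Under (2.2), every array $u$ satisfies*

$$\|u\|_\infty\le C\{\|Qu\|_\infty+\max_j\|E_j(wu)\|_\infty\}.$$

PROOF. Call the quantity in braces $B$. Let $\Gamma$ be a subtable obtained by leaving the coordinates in a set $S$ free and fixing the others. Write $\langle\cdot,\cdot\rangle_\Gamma$ and $\|\cdot\|_\Gamma$ for the inner product and norm of the uniform law on $\Gamma$. The operator $Q_S=\prod_{j\in S}(I-E_j)$ acts on $\Gamma$ as an orthogonal projection. Every term in the expansion of $I-Q_S$ contains some $E_j$, so

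$$M^{-1}\|u\|_\Gamma^2\le\langle wu,Q_Su\rangle_\Gamma+\langle(I-Q_S)(wu),u\rangle_\Gamma\le(M\|Q_Su\|_\Gamma+2^dB)\|u\|_\Gamma.$$

Next expand $Qu=Q_S\prod_{j\notin S}(I-E_j)u$. Jensen's inequality gives

$$\|Q_Su\|_\Gamma\le B+\sum_{\emptyset\ne U\subseteq S^c}\|u\|_{\Gamma_U},$$

where $\Gamma_U\supset\Gamma$ has free coordinates $S\cup U$. Downward induction on $|S|$, starting from the whole table, now gives $\|u\|_\Gamma\le CB$ for every $\Gamma$. When $S$ is empty, $\Gamma$ is a single cell. □

For $0<\sigma\le1/2$, write $\Lambda=\log^{d-1}(1/\sigma)$. The next lemma is a discrete form of a standard embedding for functions with a mixed derivative.

**LEMMA 2.7.** *For $2\le q\le4$,*

$$\|Qf\|_\infty\le C\Lambda\sigma^{-1/q}(\|f\|_q+\sigma\|Df\|_q).$$

PROOF. Fix a cell $i$. On axis $j$ choose nested intervals containing $i_j$, of lengths $\lceil2^{-t}K_j\rceil$ for $t\ge0$, and let $\lambda_{j,t}$ be their uniform laws. By telescoping,

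$$(Qf)_i=\sum_{t_1,\dots,t_d\ge0}\int f\,d\bigotimes_j(\lambda_{j,t_j+1}-\lambda_{j,t_j}).$$

Consider a nonzero term, and put $s=\sum t_j$. It combines $2^d$ averages over boxes of at least $2^{-s-d}K$ cells. By Hölder's inequality it is at most $C2^{s/q}\|f\|_q$ in absolute value.

The term is nonzero only if every $2^{-t_j}K_j>1$, so its largest box has at most $2^{d-s}K$ cells. Summation by parts in every coordinate bounds it by the sum of $|Df|/K$ over that box. This is at most $C2^{-s+s/q}\|Df\|_q$.

At most $(s+1)^{d-1}$ terms have a given $s$. Sum the first bound over $2^s\le1/\sigma$ and the second over the remaining $s$. □

Define $H=(\operatorname{diag}w+\sigma^2D^TD)^{-1}$. Since $E_jD^T=0$,

$$E_j(wHf)=E_jf.\tag{2.10}$$

The following lemma uses the perturbation argument of Meyers (1963). Nazarov applies the same idea to weighted projections; see Denisov (2016, Section 2).

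**LEMMA 2.8.** *There is a $q_0=q_0(d,M)\in(2,4]$ such that, under (2.2), for $2\le q\le q_0$ and $v=H(f+\sigma D^Tg)$,*

$$\|v\|_q+\sigma\|Dv\|_q\le C(\|f\|_q+\|g\|_q).$$

PROOF. We use the discrete Marcinkiewicz multiplier theorem (see Jovanović and Süli, 2014, Section 2.5) in the following form. Let $\varphi(t_1,\dots,t_d)$ be smooth and $2\pi$-periodic in each variable. Suppose that $|\prod_{j\in S}(t_j\partial_j)\varphi|\le A$ on $[-\pi,\pi]^d$ for every $S\subseteq\{1,\dots,d\}$, including the empty set. Then the multiplier with symbol $\varphi$ has $L^4$ norm at most $C_dA$ on every product of $d$ cyclic groups.

Put $T=(I+\sigma^2D^TD/M)^{-1}$. Extend arrays on the cells evenly to period $2K_j$ in coordinate $j$. Extend arrays of differences oddly, with zeros at the reflection points. The operators $T$, $\sigma DT$, $\sigma TD^T$ and $\sigma^2DTD^T$ become multipliers. Their symbols are $1$, $\zeta$, $\bar\zeta$ and $|\zeta|^2$, each divided by $1+|\zeta|^2/M$, where $\zeta=\sigma K\prod_j(e^{\mathrm it_j}-1)$.

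The ratio $t_j\partial_j\zeta/\zeta$ is bounded and depends only on $t_j$. Hence all four symbols meet the stated condition, uniformly in $\sigma$ and the $K_j$. By interpolation the four operators are uniformly bounded on $L^q$ for $2\le q\le4$. Since $\|T\|_{2\to2}\le1$, the Riesz–Thorin theorem gives $\|T\|_{q\to q}\le C^{2-4/q}$.

The equation for $v$ can be written

$$v=T\{(1-w/M)v+(f+\sigma D^Tg)/M\},$$

and $0\le1-w/M\le1-M^{-2}$. Choose $q_0>2$ with $C^{2-4/q_0}(1-M^{-2})<1$. The first term can then be absorbed on the left, which bounds $\|v\|_q$. Applying $\sigma D$ to the same equation bounds $\sigma\|Dv\|_q$. □

PROOF OF THEOREM 2.1. Use the prior of Lemma 2.4 and put $y=\log(\tilde p/\pi)$, a function of the counts. Then

$$\mathcal E=\mathcal E(\tilde p,\pi^a)\ge\|y-Xa\|_\infty-|\psi(a)|.$$

Apply (2.9) to $d^{-1}\min(\|y-Xa\|_\infty,\rho)$. With (2.8), this gives

$$E\min(\mathcal E,\rho)\ge E\min(\|y-Xz-XG\|_\infty,\rho)-C\delta^2/\eta.$$

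The vector $y-Xz$ is independent of $G$. By Anderson (1955), translating a centered normal vector cannot increase its probability of lying in a symmetric convex set. The expectation on the right is therefore at least $E\min(\|XG\|_\infty,\rho)$. By (2.5),

$$E\{\rho-\min(\mathcal E,\rho)\}\le C\rho\{\delta/\eta+(\log K)^{-1/2}\}.$$

Markov's inequality gives the asserted probability bound on average over $a$, and hence for some $a$. □

PROOF OF THEOREM 2.2. Put $\sigma^2=2\beta/(NK)$ and $\xi=K(n/N-\pi)$. As in Simonoff's Theorem 2.1, subtract $N\sum p_i$ from (2.1) and drop the constraint. The result is strictly concave in $\log p$. Any stationary point has $\sum p_i=1$, and is thus the unique MPE. In terms of $u=\log(p/\pi)$, stationarity reads

$$\xi-w(e^u-1)=\sigma^2D^TD(u+\log\pi).\tag{2.11}$$

Equivalently $u=\Phi(u)$, where

$$\Phi(u)=H\{\xi-\sigma^2D^TD\log\pi-W(u)\},\qquad W(u)=w(e^u-1-u).$$

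Take $q=\min(q_0,r)>2$, and choose $\kappa>0$ with $(2-\kappa/2)(1-1/q)>1$. Put $\nu=\Lambda^2/\sigma$. By (2.4), $\delta^{-2}\le\gamma m$, so (2.6) implies

$$\Lambda\sigma^{1-1/q}=o(\delta),\qquad\Lambda\sigma^{-1/q}\delta=o(1),\qquad\nu=o(m).\tag{2.12}$$

We compare $\Phi(u)$ with $Xz$, uniformly over the ball $\|u\|_\infty\le2\rho$. On this ball $\|W(u)\|_\infty\le C\delta^2$.

(a) *Bias and nonlinearity.* Lemmas 2.7 and 2.8, with (2.3) and (2.12), give

$$\|QH\{\sigma^2D^TD\log\pi+W(u)\}\|_\infty\le C\Lambda\sigma^{-1/q}(\sigma+\delta^2)=o(\delta).$$

(b) *Noise in the interaction.* Let $e_i$ be the indicator of cell $i$ and put $g_i=HQ(Ke_i)$, so that $(QHf)_i=\langle g_i,f\rangle$. The same lemmas with exponent 2 give

$$|\langle g_i,f+\sigma D^Tg\rangle|\le C\nu^{1/2}(\|f\|_2+\|g\|_2).$$

Thus $\|g_i\|_2+\sigma\|Dg_i\|_2\le C\nu^{1/2}$, and Lemma 2.7 gives $\|Qg_i\|_\infty\le C\nu$. By (2.10), $E_j(wg_i)=0$ for all $j$, so Lemma 2.6 gives $\|g_i\|_\infty\le C\nu$. Now $(QH\xi)_i$ is the centered sample mean of $g_i$. By (2.7) and (2.12), $E\|QH\xi\|_\infty=o(\delta)$.

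(c) *Line averages.* Put $Z_k(i)=z_{\ell_k(i)}$, so that $Xz=\sum_kZ_k$ and $E_j(wZ_j)=E_j\xi$. By (2.10),

$$E_j\{w(\Phi(u)-Xz)\}=-E_jW(u)-\sum_{k\ne j}E_j(wZ_k).$$

For $k\ne j$, the value of $E_j(wZ_k)$ at $i$ is the centered sample mean of

$$g=\sum_{i'\in\ell_j(i)}\frac{w_{i'}}{K_j\pi_{\ell_k(i')}}1_{\ell_k(i')}.$$

These lines are disjoint, so $0\le g\le Cm/K_1$. As $Eg\le M$, also $Eg^2\le Cm/K_1$. Since $K_1\to\infty$, (2.7) gives $E\|E_j(wZ_k)\|_\infty=o(\delta)$.

Because $QXz=0$, Lemma 2.6 and parts (a)–(c) yield

$$\sup_{\|u\|_\infty\le2\rho}\|\Phi(u)-Xz\|_\infty=o_p(\delta).$$

Lemma 2.5 gives $\|Xz\|_\infty=\rho+o_p(\delta)$. With probability tending to one, $\Phi$ therefore maps the ball into itself, and Brouwer's theorem supplies a fixed point. This solves (2.11) and satisfies both assertions. All bounds were uniform over $\Pi$. □

**3. Applications.**

3.1 *Minimax error and sample size.*

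**COROLLARY 3.1.** *Let $r>2$, $K\to\infty$, and $\bar\rho=\sup_\Pi\rho(\pi)$.*

(a) *If $\delta\to0$, then for fixed $t>0$,*

$$\inf_{\tilde p}\sup_{\pi\in\Pi}P_\pi\{\mathcal E(\tilde p,\pi)>t\bar\rho\}\to\begin{cases}1,&t<1,\\0,&t>1.\end{cases}$$

*The second limit is attained by the MPE under (2.6).*

(b) *If $\delta\not\to0$, no estimator is consistent uniformly over $\Pi$, even when $L=0$.*

PROOF. (a) Theorem 2.2 covers $t>1$. For $t<1$ we must keep the perturbations of Theorem 2.1 inside $\Pi$. Take $\pi\in\Pi$ with $\rho(\pi)/\bar\rho\to1$, and let $\pi'\propto\pi^{1-s}$ for a small fixed $s>0$. This preserves (2.3). The average $A$ of $w^{1-s}$ is at most one. Moreover

$$M^sA=\langle w,(M/w)^s\rangle\ge1+s\langle w,1-w/M\rangle\ge1+s(M-1)/M^2.$$

Thus $K\pi'=w^{1-s}/A$ lies in a fixed compact subinterval of $(M^{-1},M)$. Its perturbations with $\eta=\delta^{2/3}$ eventually belong to $\Pi$.

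By Jensen's inequality, $\rho$ is increasing in the standard deviation of each $G_\ell$, and it is homogeneous in them. Hence $\rho(\pi')=(1+O(s))\rho(\pi)$. Apply Theorem 2.1 to $\pi'$ with $s$ small enough.

(b) We use the following form of Fano's inequality. Suppose that $T\to\infty$ tables are at mutual $\mathcal E$-distance at least $2h$. Suppose also that each sampling law has Kullback–Leibler divergence at most $\frac14\log T$ from that of the uniform table. Then eventually every estimator has error at least $h$, with probability at least $1/2$, under one of the tables.

Along a subsequence $N/(m\log m)$ is bounded. Multiply one direction-1 line of the uniform table by $1+s$ and renormalize. For small fixed $s$ this gives $m$ tables in $\Pi$ at mutual distance $\log(1+s)$. Their divergences are at most $Ns^2/m\le\frac14\log m$. □

3.2 *Evaluating the constant.* Let $f$ be a positive continuous density on $[0,1]^d$, and put $f_j=\int_0^1f\,dx_j$ and $x(i)=(i_j/K_j)_j$.

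**THEOREM 3.2.** *If $\max_i|K\pi_i-f(x(i))|\to0$ and $\delta\to0$, then*

$$\rho(\pi)\sim\max_{x\in[0,1]^d}\ \max_{t\in\mathcal T}\ \sum_{j=1}^dt_j\left\{\frac{m_j}{Nf_j(x)}\right\}^{1/2},\tag{3.1}$$

*where $\mathcal T=\{t\ge0:\ t_j^2\le2\log m_j\text{ for all }j,\ \sum_jt_j^2\le2\log K\}$.*

PROOF. Call the right side $\rho^*$. By (2.5) it suffices to show $\|XG\|_\infty/\rho^*\to_p1$. Uniformly in $i$, we have $\mu_{\ell_j(i)}\sim Nf_j(x(i))/m_j$. Put $V_\ell=\mu_\ell^{1/2}G_\ell$, and fix $\varepsilon\in(0,1)$.

Take a union bound over the $m_j$ lines in each direction, and another over the $K$ cells using the $\chi_d^2$ tail. With probability tending to one, $(|V_{\ell_j(i)}|)_j\in(1+\varepsilon)\mathcal T$ for every $i$. This gives the upper bound.

For the lower bound, let $(x,t)$ attain the maximum in (3.1). Take a box of cells with sides $\lceil\varepsilon K_j\rceil$ containing a cell nearest to $x$. Let $Y$ count its cells for which $V_{\ell_j(i)}\ge(1-\varepsilon)t_j$ for all $j$. The $j$th of these events has probability

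$$q_j\ge c_\varepsilon\exp\{-(1-\varepsilon)t_j^2/2\}.$$

Two distinct cells share at most one line, and cells sharing none contribute independently. Therefore

$$\frac{\operatorname{Var}Y}{(EY)^2}\le\frac1{\varepsilon^dK\prod_jq_j}+\sum_j\frac1{\varepsilon^{d-1}m_jq_j}\le C_\varepsilon\Big(K^{-\varepsilon}+\sum_jm_j^{-\varepsilon}\Big)\to0.$$

So $P(Y>0)\to1$. Let $\varepsilon\downarrow0$ and use the uniform continuity of the $f_j$. □

3.3 *Examples.* Under the conditions of Theorem 3.2, a table with $R$ rows and $C$ columns has

$$\rho\sim\left(\frac{2\log R}{N\min_i\pi_{i+}}\right)^{1/2}+\left(\frac{2\log C}{N\min_j\pi_{+j}}\right)^{1/2}.$$

The constraint on $\sum t_j^2$ is redundant here, because the worst row always meets the worst column.

In higher dimensions the worst lines need not meet. For the uniform table with sides $k$, the maximum is at $t_j^2=2\log k$, giving $d$ times $(2k^{d-1}\log k/N)^{1/2}$. The worst single line accounts for only $(d-1)^{1/2}$ times that quantity.

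For a general $k\times k\times k$ table, order the numbers $1/f_j(x)$ as $s_1\ge s_2\ge s_3$. Then $\rho/(2k^2\log k/N)^{1/2}$ tends to the maximum over $x$ of

$$\begin{cases}\{3(s_1+s_2+s_3)\}^{1/2},&s_1\le2(s_2+s_3),\\(2s_1)^{1/2}+(s_2+s_3)^{1/2},&s_1>2(s_2+s_3).\end{cases}$$

3.4 *Other values of $\beta$.* Applying $E_j$ to (2.11) shows that an MPE has line totals $n_\ell/N$, whatever $\beta$ may be. Hence

$$\max_i|\hat p_i/\pi_i-1|\ge\|z\|_\infty\ge\|Xz\|_\infty/d.$$

Under (2.2), with $\delta\to0$, Lemma 2.5 makes the right side $(1+o_p(1))\rho/d$. Thus a data-dependent $\beta$ cannot improve the rate at any such table, including the uniform one.

The case $\beta=\infty$ is maximum likelihood in the model with no $d$-factor interaction. If that model and (2.2) hold, and $\delta\to0$, the conclusions of Theorem 2.2 hold for this estimator too. To see this, let $Hf$ be the $w$-weighted least squares projection of $f/w$ onto the range of $X$, and put $\Phi(u)=H\{\xi-W(u)\}$. Then $QH=0$ and (2.10) holds, so part (c) and the fixed point argument apply unchanged. The fixed point lies in the model and matches all line totals, so it is the maximum likelihood estimate.

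**4. Limits of the smoothness assumptions.**

4.1 *The exponent $r$.* The penalty itself suggests taking $r=2$ in (2.3). On that class the bound $\rho$ need not be attainable by any estimator, even in order.

**THEOREM 4.1.** *Let $d=2$, $K_1=K_2=k\to\infty$, $N=K$ and $L>0$. For some $c>0$ and all large $k$,*

$$\inf_{\tilde p}\sup_{\pi\in\Pi(M,L,2)}P_\pi\{\mathcal E(\tilde p,\pi)\ge c\,\delta(\log K)^{1/4}\}\ge1/2.$$

PROOF. Let $b$ be a power of two with $b^2\asymp k(\log k)^{1/2}$, and let $J=\lfloor\frac14\log_2k\rfloor$. For $1\le s\le J$ define on $\mathbb Z^2$

$$T_s(i)=\big(1-|i_1|/(2^sb)\big)_+\big(1-|i_2|/(2^{-s}b)\big)_+.$$

We have $0\le T_s\le1$ and $|DT_s|\le K/b^2$. The supports of $T_s$ and $T_t$ share at most $C2^{-|s-t|}b^2$ points, as do those of $DT_s$ and $DT_t$. Hence $\phi=\alpha b(JK)^{-1/2}\sum_sT_s$ satisfies

$$\|D\phi\|_2^2\le C\alpha^2,\qquad N\|\phi\|_2^2\le C\alpha^2\log k,\qquad\|\phi\|_\infty\asymp\alpha k^{-1/2}(\log k)^{3/4}.$$

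At least $k^{1/2}$ translates of $\phi$ fit in the table with disjoint supports. For small fixed $\alpha$ and large $k$, the tables proportional to their exponentials belong to $\Pi(M,L,2)$. Their mutual distances equal $\|\phi\|_\infty$, and their sampling laws have divergence at most $CN\|\phi\|_2^2$ from that of the uniform table. Apply Fano's inequality as in Corollary 3.1, noting that $\delta^2=2\log k/k$. □

4.2 *One-dimensional tables.* For $d=1$, Theorem 2.2 of Simonoff (1983) states the rate $(\log K/K)^{2/5}$ when the second differences of $\log\pi$ are $O(K^{-2})$. The first and last likelihood equations, however, contain first differences, which that assumption does not make $O(K^{-2})$. Boundary bias of this kind is familiar for splines and kernels (Rice and Rosenblatt, 1983; Dong and Simonoff, 1994). Here it excludes the stated rate for all $\beta$ simultaneously, even when every second difference vanishes.

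**THEOREM 4.2.** *Let $d=1$, $N=K\to\infty$ and $\pi_i\propto e^{i/K}$. For some $\alpha>0$,*

$$P\Big\{\inf_{\beta>0}\mathcal E(\hat p,\pi)\ge\alpha(\log K/K)^{1/3}\Big\}\to1.$$

PROOF. Constants $C$ in this proof are absolute. Put $\varepsilon=\alpha(\log K/K)^{1/3}$ and $h=\lceil4\varepsilon K\rceil$. Suppose that $u=\log(\hat p/\pi)$ satisfies $\|u\|_\infty\le\varepsilon$ for some $\beta$. For every vector $\phi$, the likelihood equations give

$$S(\phi):=\sum_i\phi_i(n_i-N\pi_i)=\sum_i\phi_iN\pi_i(e^{u_i}-1)+2\beta\sum_{i<K}\Delta\phi_i(\Delta u_i+K^{-1}).\tag{4.1}$$

First take $\phi_i=(1-(i-1)/h)_+$. The last sum has absolute value at least $K^{-1}-2\varepsilon/h\ge(2K)^{-1}$. Also $S(\phi)=O_p(h^{1/2})=o_p(\varepsilon h)$. So $\beta\le C\varepsilon hK$, outside an event that does not depend on $\beta$ and has probability tending to zero.

Next take $\lfloor K^{1/4}\rfloor$ interior tents $\phi_i=(1-|i-i_0|/h)_+$ with disjoint supports. For each, the last sum in (4.1) is at most $4\varepsilon/h$ in absolute value. Every tent must therefore satisfy

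$$S(\phi)\le C\varepsilon h+8\beta\varepsilon/h\le C\alpha^{3/2}(h\log K)^{1/2}.$$

Each $S(\phi)$ is a sum of iid centered terms bounded by one, with total variance of order $h$. The Berry–Esseen error is $O(h^{-1/2})=O(K^{-1/3})$. For small $\alpha$, each $S(\phi)$ thus exceeds the last displayed bound with probability at least $K^{-1/10}$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence decreasing events on disjoint sets of cells have joint probability at most the product of their probabilities. The probability that every tent obeys the bound is at most $(1-K^{-1/10})^{\lfloor K^{1/4}\rfloor}$, which tends to zero. □

**5. Conclusions.** For $d\ge2$, under (2.2), (2.3) with $r>2$, $N=O(K)$ and $N/(m\log m)\to\infty$, the attainable accuracy is set by sampling error in the $(d-1)$-way margins. Not knowing the smooth interaction costs nothing to first order, and the cross-product ratio penalty reaches the minimax constant. Any improvement requires further assumptions, such as smooth margins. We do not claim that (2.6) contains every weight attaining the constant. Growing $d$ and probabilities violating (2.2) are not treated.
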